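\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\ty}{\tilde{\mathbf y}}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\mX}{\mathbf X}
\newcommand{\mU}{\mathbf U}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of data-driven neighborhood selection\\ for thresholding-based subspace clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding-based subspace clustering (TSC) joins each data point to a fixed number of nearest neighbors. In the modified TSC algorithm of Heckel, Agustsson, and B\"olcskei, each point instead collects neighbors until it is within distance $\tau$ of their span. The known guarantee for this rule concerns noiseless data. We determine how far it extends to Gaussian noise. There is a sharp threshold, in terms of the noise level, the affinities, and the subspace dimensions, beyond which no value of $\tau$ yields the correct segmentation. For subspaces of very different dimensions, this threshold lies well inside the region where the original algorithm makes no error. We also find the limiting clustering error for the best $\tau$. In an example with orthogonal subspaces and vanishing noise, it equals the error of putting all points into one cluster.
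\end{abstract}

\section{Introduction}

Consider a set $\X=\X_1\cup\dots\cup\X_L$ of $N$ points in $\mathbb R^m$, where $\X_\ell$ consists of $n$ noisy samples from a subspace $S_\ell$ of dimension $d_\ell$. Subspace clustering asks for the sets $\X_\ell$ when only their union is observed.

The TSC algorithm \cite{HB} applies spectral clustering to the graph that joins each point to its $q$ nearest neighbors. Heckel, Agustsson, and B\"olcskei \cite{HAB} replaced the common value $q$ by a stopping rule: a point adds neighbors until its least-squares residual drops to $\tau$. For noiseless data and $\tau=0$, they show that this modified TSC algorithm has zero clustering error if the affinities between the subspaces are at most $1/(15\log N)$ and $c_2\log n\le d_\ell\le n/6$, where $c_2$ depends on the dimension. For noisy data, they report experiments and suggest a value of $\tau$ proportional to the noise variance. We know of no later analysis of the noisy case.

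The closest results concern other algorithms and give sufficient conditions. TSC with fixed $q$ makes no false connections under a joint condition on noise and affinity \cite{HBnoisy,HB}. For sparse subspace clustering, a data-driven regularization parameter is analyzed in \cite{SEC}, and exact clustering of noisy data is obtained through post-processing in \cite{WWS}. Tschannen and B\"olcskei \cite{TB} study a residual stopping rule for matching pursuits and show that it selects at least of order $d_\ell/\log n$ correct points. They point out that a fixed number of iterations may be unsuitable when the $d_\ell$ vary widely. One might therefore expect unequal dimensions to favor the data-driven rule for TSC as well.

\paragraph*{Contributions:} We show that unequal dimensions have the opposite effect. Let $\sigma^2$ be the noise variance and $\eta=\sigma^2(2+\sigma^2)d_{\max}/m$. Take subspaces of vanishing affinity whose dimensions are powers of $n$, with $d_{\max}/d_{\min}=n^\gamma$. The original algorithm is exact for every fixed $\eta<1$. Modified TSC is exact for a suitable $\tau$ if
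\begin{equation}\label{eq:simple}
\eta<\frac{1-\gamma}{1+\gamma},
\end{equation}
and fails for all $\tau$ simultaneously if the reverse inequality holds. Theorem~\ref{thm:main} gives the threshold for general affinities and dimensions. Theorem~\ref{thm:error} gives the smallest attainable clustering error beyond it. Theorem~\ref{thm:fixed} treats constant $\tau$ and shows that the relevant scale is the standard deviation of the noise, not its variance.

\paragraph*{Notation:} Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or the spectral norm. We identify points with their indices. We write $\wedge$ and $\vee$ for minimum and maximum, and $a\ll b$ for $a/b\to0$. Limits are taken as $n\to\infty$ with $L\ge2$ fixed, and ``whp'' means with probability tending to one. The positive constants $c,C$ may change from line to line. They depend only on $L$ and on the parameters $\bar\nu$ and $\varepsilon$ introduced below.

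\section{The modified TSC algorithm}

The algorithm of \cite{HAB} takes unit vectors $\vx_1,\dots,\vx_N$ and a parameter $\tau\in[0,1]$.

\medskip
\noindent{\bf Step 1:} For each $j$, order the other points by decreasing $|\ip{\vx_j}{\vx_i}|$. Let $\T_j$ be the shortest nonempty initial segment whose span is within distance $\tau$ of $\vx_j$. If there is none, we let $\T_j$ contain all the other points.

\noindent{\bf Step 2:} For $i\in\T_j$, let the weight from $j$ to $i$ be the absolute value of the coefficient of $\vx_i$ in the least-squares approximation of $\vx_j$ by the points in $\T_j$. Add the weights in the two directions to obtain an undirected graph $G$.

\noindent{\bf Step 3:} Let $\hat L$ be the multiplicity of the eigenvalue zero of the normalized Laplacian of $G$.

\noindent{\bf Step 4:} Run normalized spectral clustering on $G$ with $\hat L$ clusters.
\medskip

We say that $j$ \emph{selects} the points in $\T_j$. A neighbor of $j\in\X_k$ is \emph{true} if it belongs to $\X_k$ and \emph{false} otherwise. Steps 3 and 4 return the connected components of $G$ \cite[Prop.~4]{vL}. The clustering error is
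\[
\mathrm{CE}(\tau)=1-\frac1N\max\sum_{\ell=1}^L|\X_\ell\cap H_\ell|,
\]
where the maximum is over disjoint sets $H_1,\dots,H_L$, each of which is empty or a component of $G$. The algorithm is \emph{exact} if this error is zero.

Our lower bounds concern the algorithm as stated. They also limit any analysis that proceeds by showing that the components of $G$ are the $\X_\ell$. We make no claim about variants that are given $L$ or estimate it from an eigengap, since these may tolerate some false connections.

\section{Analytical performance results}

We use the noise model of \cite{HBnoisy}, which also underlies the synthetic experiment in \cite{HAB}. Let $\mU_\ell\in\mathbb R^{m\times d_\ell}$ be a deterministic orthonormal basis of $S_\ell$. For $j\in\X_\ell$, let
\[
\vy_j=\mU_\ell\mathbf a_j+\ve_j,\qquad \vx_j=\vy_j/\|\vy_j\|.
\]
Here $\mathbf a_j$ is uniform on the unit sphere of $\mathbb R^{d_\ell}$, $\ve_j\sim\mathcal N(\mathbf 0,(\sigma^2/m)\mathbf I)$ with $\sigma>0$, and all these vectors are independent. The subspaces, $m$, and $\sigma$ may depend on $n$. The affinity is $\aff(S_k,S_\ell)=\|\mU_k^T\mU_\ell\|_F/\sqrt{d_k\wedge d_\ell}$. Set
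\[
v_{k\ell}=\frac{\aff^2(S_k,S_\ell)}{d_k\vee d_\ell}+\frac{\sigma^2(2+\sigma^2)}m,\qquad
\nu_{k\ell}=\frac{v_{k\ell}}{v_{kk}},\qquad \nu_k=\max_{\ell\ne k}\nu_{k\ell}.
\]
For distinct $j\in\X_k$ and $i\in\X_\ell$, the variance of $\ip{\vy_j}{\vy_i}$ is $v_{k\ell}$. Thus $\nu_k$ compares false correlations with true ones. Throughout, we assume that for some constant $\bar\nu<1/2$,
\begin{equation}\label{eq:A}
\log^4n\le d_k\le n/6\quad\text{and}\quad\nu_k\le\bar\nu\qquad\text{for all }k.
\end{equation}
The first part of our main result shows that a fixed neighborhood size handles all such instances.

\begin{theorem}\label{thm:main}
Let
\[
\Lambda=\max_k\frac{2\nu_k\log n}{\log(n\,d_{\min}/d_k)}.
\]
\begin{enumerate}
\item[(i)] The original TSC algorithm with $q=\lceil\log^2n\rceil$ is exact whp.
\item[(ii)] If $\liminf\Lambda>1$, then whp there is no $\tau\in[0,1]$ for which modified TSC is exact.
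\item[(iii)] If $\limsup\Lambda<1$ and $\log d_{\min}\gg\log\log n$, then modified TSC is exact whp for a value of $\tau$ determined by $n$, $\sigma$, and $d_{\min}$.
\end{enumerate}
\end{theorem}

Part (ii) applies even if $\tau$ is chosen after seeing the data and the true labels. For vanishing affinities, $\max_k\nu_k=\eta/(1+\eta)+o(1)$, and this value is attained by a subspace of largest dimension. This gives \eqref{eq:simple}.

The mechanism is the following, up to logarithmic factors. One neighbor lowers the squared residual of a point in $\X_k$ by an amount proportional to $1/d_k$. If $\tau$ is small enough for points in the smallest subspace to select a second neighbor, then points in $\X_k$ must select $d_k/d_{\min}$ neighbors. However, some point in $\X_k$ meets a false neighbor after only $n^{1-2\nu_k}$ true ones.

The next result quantifies the failure under the affinity condition of \cite{HAB}.

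\begin{theorem}\label{thm:error}
Suppose that $\max_{k\ne\ell}\aff(S_k,S_\ell)\le1/(15\log N)$. Set
\[
\nu=\frac{\eta}{1+\eta},\qquad\lambda_\ell=\frac{2\nu\log n}{\log(n\,d_\ell/d_{\max})}.
\]
Let $K\subseteq\{1,\dots,L\}$ be such that $\liminf\lambda_\ell>1$ for $\ell\in K$, while $\limsup\lambda_\ell<1$ and $\log d_\ell\gg\log\log n$ for $\ell\notin K$. Then
\[
\min_{\tau\in[0,1]}\mathrm{CE}(\tau)\longrightarrow\frac{|K|}{L}\qquad\text{in probability.}
\]
\end{theorem}

At the level of exponents, the best $\tau$ therefore loses exactly those subspaces whose dimension is below $d_{\max}\,n^{-(1-\eta)/(1+\eta)}$. These can be all subspaces but one.

\begin{corollary}\label{cor:example}
Let $\mathbb R^m$ be the orthogonal sum of $S_1,\dots,S_L$, with $d_1=\lfloor n/6\rfloor$ and $d_2=\dots=d_L=\lceil\log^4n\rceil$. Without noise, modified TSC with $\tau=0$ is exact whp. If
\[
\frac{2\log\log n}{\log n}\le\sigma^2\le0.4,
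\]
then the original TSC algorithm with $q=\lceil\log^2n\rceil$ is exact whp, whereas $\min_\tau\mathrm{CE}(\tau)\to1-1/L$ in probability.
\end{corollary}

For these subspaces, the sufficient condition for TSC in \cite[Thm.~1]{HBnoisy} allows $\sigma^2$ of order $1/\log N$. No guarantee for modified TSC can exceed this by more than a factor of order $\log\log N$.

Theorem~\ref{thm:main} also limits the admissible affinity in the presence of any noise. Take two subspaces of dimension $\lfloor n/6\rfloor$ with squared affinity $3\log\log n/\log n$, and a third one, orthogonal to both, of dimension $\lceil\log^4n\rceil$. If $\sigma\to0$, then $\liminf\Lambda\ge3/2$. Hence no $\tau$ works, however small $\sigma>0$ is.

We finally describe when a constant $\tau$ works.

\begin{theorem}\label{thm:fixed}
Fix $\sigma>0$ and $\tau\in[0,1)$, and set $\tau_0=\sigma/\sqrt{1+\sigma^2}$. Suppose that $\log d_k/\log n\to\alpha_k$, $1-2\nu_k\to\beta_k$, and $\log m/\log n\to\mu\in[0,\infty]$.
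\begin{enumerate}
\item[(i)] If every $k$ satisfies $\beta_k>\mu$, or satisfies $\beta_k>\alpha_k$ and $\tau>\tau_0$, then modified TSC is exact whp.
\item[(ii)] If some $k$ satisfies $\beta_k<\alpha_k$, or satisfies $\beta_k<\mu$ and $\tau<\tau_0$, then whp $G$ has a false connection.
\end{enumerate}
\end{theorem}

For example, take orthogonal subspaces of dimension $\lfloor\sqrt n\rfloor$ and $m=n^2$. The transition is then exactly at $\tau_0$. For any constant $a$, the choice $\tau=a\sigma^2$ therefore fails at every sufficiently small noise level.

\section{Proofs}

Since $\sigma>0$, the $\vy_j$ have a joint density. Almost surely there are no ties in Step 1, any $m$ or fewer points are linearly independent, and all coefficients in Step 2 are nonzero. Two points are thus adjacent in $G$ precisely when one selects the other. We use the parameter
\[
\theta=(1+\sigma^2)^2(1-\tau^2)
\]
and write $G(\theta)$ for the graph. Its edge set increases with $\theta$.

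After reducing the inner products to Gaussian variables, we locate the first false neighbor of each point. We then estimate the residual and study connectivity within each $\X_k$. The theorems follow by comparing these estimates.

\subsection{Gaussian approximation}

If $d_k=d_{\max}$, then $\nu_k\ge\eta/(1+\eta)$. Hence \eqref{eq:A} implies $\eta<1$, and $1/d_k\le v_{kk}\le2/d_k$ for all $k$. Set
\[
\kappa=\log^{-3/2}n,\qquad h(q)=q\log(en/q),\qquad\Psi(u)=\mathrm P[|Z|\ge u],\quad Z\sim\mathcal N(0,1).
\]
The function $h$ increases on $(0,n]$. For $u\ge0$ we have $ce^{-u^2/2}/(1+u)\le\Psi(u)\le e^{-u^2/2}$ and $|\Psi'(u)|\le(1+u)\Psi(u)$. Consequently,
\begin{equation}\label{eq:shift}
\Psi\big(u+O(1/\log n)\big)=\big(1+O(\log^{-1/2}n)\big)\Psi(u)\qquad\text{for }u\le3\sqrt{\log n}.
\end{equation}

We use the following standard consequence of Gordon's comparison inequalities \cite{Gordon} and Gaussian concentration. If $\mathbf Y$ has $q$ independent $\mathcal N(\mathbf 0,\Sig)$ columns, then with probability at least $1-2e^{-t^2/2}$,
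\begin{equation}\label{eq:gordon}
\max_{\|\vc\|=1}\Big|\|\mathbf Y\vc\|-\sqrt{\operatorname{tr}\Sig}\Big|\le\|\Sig\|^{1/2}(1+\sqrt q+t).
\end{equation}

For $i\in\X_\ell$, write $\mathbf a_i=\vg_i/\|\vg_i\|$ with $\vg_i$ standard Gaussian. Put $\vb_i=\mU_\ell\vg_i/\sqrt{d_\ell}$ and $\ty_i=\vb_i+\ve_i$. Then $\ty_i$ is Gaussian with covariance $\Sig_\ell=\mU_\ell\mU_\ell^T/d_\ell+(\sigma^2/m)\mathbf I$, and
\[
\operatorname{tr}\Sig_\ell=1+\sigma^2,\qquad\|\Sig_\ell\|\le v_{\ell\ell},\qquad\operatorname{tr}(\Sig_k\Sig_\ell)=v_{k\ell}.
\]
For distinct $j\in\X_k$ and $i\in\X_\ell$, define
\[
s_{ji}=\frac{(1+\sigma^2)|\ip{\vx_j}{\vx_i}|}{\sqrt{v_{kk}}},\qquad
Z_{ji}=\frac{\ip{\ty_j}{\ty_i}}{\|\Sig_\ell^{1/2}\ty_j\|}.
\]
Step 1 orders the neighbors of $j$ by their \emph{scores} $s_{ji}$. Given $\ty_j$, the variables $Z_{ji}$, $i\ne j$, are independent standard Gaussians. Let $M_j(u)$ be the number of true neighbors of $j$ with score at least $u$.

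\begin{lemma}\label{lem:gauss}
With $\delta=C/\log n$, the following hold whp for all $k,\ell$, including $k=\ell$.
\begin{enumerate}
\item[(a)] For distinct $j\in\X_k$ and $i\in\X_\ell$, we have $|Z_{ji}|\le2\sqrt{\log n}$. Moreover, $s_{ji}$ is within $\delta$ of both $\sqrt{\nu_{k\ell}}\,|Z_{ji}|$ and $\sqrt{\nu_{k\ell}}\,|Z_{ij}|$.
\item[(b)] For all $j$ and $u$, $\ \frac12n\Psi(u)-C\log n\le M_j(u)\le2n\Psi(u)+C\log n$.
\item[(c)] If $\nu_{k\ell}\ge1/\log n$, then the unit vectors $\Sig_k^{1/2}\ty_i/\|\Sig_k^{1/2}\ty_i\|$, $i\in\X_\ell$, have pairwise inner products $O(\kappa/\sqrt{\nu_{k\ell}})$.
\end{enumerate}
\end{lemma}

For $j\in\X_k\setminus\{i,i'\}$, the inner product in (c) is the correlation of $Z_{ij}$ and $Z_{i'j}$ given $\ty_i$ and $\ty_{i'}$.

\begin{proof}
The first claim follows from $N^2\Psi(2\sqrt{\log n})\to0$. Next apply \eqref{eq:gordon} with $q=1$ and $t=C\sqrt{\log n}$, noting that $\sqrt{v_{\ell\ell}\log n}=O(\kappa)$. Whp, for all $i$,
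\begin{equation}\label{eq:norms}
\vy_i=\ty_i+\xi_i\vb_i\ \text{ with }\xi_i=O(\kappa),\qquad\|\vy_i\|=(1+O(\kappa))\sqrt{1+\sigma^2}.
\end{equation}
The matrix $\Sig_\ell^{1/2}\Sig_k^{1/2}$ has Frobenius norm $\sqrt{v_{k\ell}}$ and spectral norm at most $\sqrt{v_{kk}v_{\ell\ell}}$. The same inequality therefore gives, for all $j\in\X_k$ and $i\in\X_\ell$,
\begin{equation}\label{eq:var}
\|\Sig_\ell^{1/2}\ty_j\|,\ \|\Sig_k^{1/2}\ty_i\|=\sqrt{v_{kk}}\,\big(\sqrt{\nu_{k\ell}}+O(\kappa)\big).
\end{equation}
It also gives $\|\Sig_\ell^{1/2}\vb_j\|\le2\sqrt{v_{kk}}$, because the covariance of $\vb_j$ is dominated by $\Sig_k$. Conditionally on $\vg_j$ and $\ve_j$, each of $\ip{\vb_j}{\ty_i}$, $\ip{\ty_j}{\vb_i}$, and $\ip{\vb_j}{\vb_i}$ is then a centered Gaussian with variance at most $4v_{kk}$. Whp all of these are $O(\sqrt{v_{kk}\log n})$, so
\[
\ip{\vy_j}{\vy_i}=\ip{\ty_j}{\ty_i}+O\big(\kappa\sqrt{v_{kk}\log n}\big).
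\]
Together with \eqref{eq:norms}, \eqref{eq:var}, and $\kappa\sqrt{\log n}=1/\log n$, this proves (a).

For fixed $j$, the variables $\Psi(|Z_{ji}|)$ are independent and uniform on $[0,1]$. Apply Chernoff's bound at the levels $1/n,2/n,\dots,1$ and use monotonicity in between. Whp, for all $j$ and $u$, the number of true neighbors with $|Z_{ji}|\ge u$ lies between $\frac23n\Psi(u)-C\log n$ and $\frac32n\Psi(u)+C\log n$. For $u\le3\sqrt{\log n}$, part (b) now follows from (a) and \eqref{eq:shift}. For larger $u$ it holds because $M_j(u)=0$ and $n\Psi(u)\le1$.

Finally, given $\ty_i$, the variable $\ip{\Sig_k\ty_i}{\ty_{i'}}/\|\Sig_k^{1/2}\ty_i\|$ is a centered Gaussian with variance at most $v_{kk}v_{\ell\ell}$. Whp it is $O(\kappa\sqrt{v_{kk}})$ for all distinct $i,i'\in\X_\ell$. Dividing by $\|\Sig_k^{1/2}\ty_{i'}\|$ and using \eqref{eq:var} proves (c).
\end{proof}

\subsection{The first false neighbor}

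Let $r_j$ be the number of true neighbors of $j$ that precede its first false neighbor. As in \cite{HB}, we compare the largest false score with the order statistics of the true scores. Here we need bounds in both directions.

\begin{lemma}\label{lem:false}
\begin{enumerate}
\item[(a)] Whp, $h(r_j)\ge c\,n^{1-2\nu_k}$ for all $k$ and $j\in\X_k$. In particular, $r_j\ge c\,n^{1-2\nu_k}/\log n$.
\item[(b)] Fix $\varepsilon\in(0,1/10)$, and let $k\ne\ell$ satisfy $\nu_{k\ell}\ge1/\log n$. Let $\mathcal B$ be a family of at most $\log n$ subsets of $\X_\ell$, each of size at least $n/\log n$, that is determined by the points in $\X_\ell$. Whp, for every $B\in\mathcal B$ there are $j\in\X_k$ and $i\in B$ with
\[
s_{ji}^2\ge(4-2\varepsilon)\nu_{k\ell}\log n\qquad\text{and}\qquad h(r_j)\le C\,n^{1-2(1-\varepsilon)\nu_{k\ell}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=2\sqrt{\nu_k\log n}$. By Lemma~\ref{lem:gauss}(a), all false scores of $j$ are at most $u+\delta$. Since $n\Psi(u)\ge cn^{1-2\nu_k}/(1+u)\gg\log n$, Lemma~\ref{lem:gauss}(b) and \eqref{eq:shift} give $r_j\ge M_j(u+2\delta)\ge n\Psi(u)/3$. Hence
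\[
h(r_j)\ge\tfrac13n\Psi(u)(1+u^2/2)\ge c\,n^{1-2\nu_k}.
\]

(b) Condition on $(\vg_i,\ve_i)_{i\in\X_\ell}$, and assume that these satisfy Lemma~\ref{lem:gauss}(c). The vectors $(Z_{ij})_{i\in\X_\ell}$, $j\in\X_k$, are then independent and Gaussian, with unit variances and correlations $o(1)$. Let $z=\sqrt{(4-\varepsilon)\log n}$, so that $\Psi(z)=n^{-2+\varepsilon/2+o(1)}$. If $|Z_{ij}|$ and $|Z_{i'j}|$ are both at least $z$, then one of $|Z_{ij}\pm Z_{i'j}|$ is at least $2z$. For $i\ne i'$, this has probability at most $n^{-4+\varepsilon+o(1)}$. Bonferroni's inequality gives
\[
\mathrm P\Big[\max_{i\in B}|Z_{ij}|\ge z\Big]\ge n^{-1+\varepsilon/2+o(1)}-n^{-2+\varepsilon+o(1)}\ge n^{-1+\varepsilon/3}.
\]
So, with probability at least $1-e^{-n^{\varepsilon/3}}\log n$, every $B\in\mathcal B$ admits $i\in B$ and $j\in\X_k$ with $|Z_{ij}|\ge z$.

For such a pair, Lemma~\ref{lem:gauss}(a) and $\nu_{k\ell}\log n\ge1$ give $s_{ji}\ge u$, where $u=\sqrt{(4-2\varepsilon)\nu_{k\ell}\log n}$. Therefore $r_j\le M_j(u)\le3ne^{-u^2/2}$, and
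\[
h(r_j)\le3n^{1-(2-\varepsilon)\nu_{k\ell}}(1+2\nu_{k\ell}\log n)\le C\,n^{1-2(1-\varepsilon)\nu_{k\ell}}.\qedhere
\]
\end{proof}

\subsection{The residual}

Let $R_j(q)$ be the distance from $\vx_j$ to the span of its $q$ nearest \emph{true} neighbors, and set $F_j(q)=(1+\sigma^2)^2(1-R_j(q)^2)$. The function $F_j$ is nondecreasing. For $q\le r_j$, the stopping criterion of Step 1 reads $F_j(q)\ge\theta$.

\begin{lemma}\label{lem:residual}
Whp, for all $k$, $j\in\X_k$, and $1\le q<n$,
\[
F_j(q)\ge c\Big(1\wedge\frac{h(q)}{d_k}\Big),\qquad\text{and}\qquad F_j(q)\le C\,\frac{h(q)}{d_k}\quad\text{if }h(q)\le\frac{d_k}{800}.
\]
\end{lemma}

\begin{proof}
We use the union bound behind the restricted isometry property \cite{CT}. Take $t=\sqrt{2h(q)+4\log n}$ in \eqref{eq:gordon} and recall that $\binom nq\le e^{h(q)}$. Whp, \eqref{eq:gordon} then holds for all $q$ and all $q$-element subsets of $n$ given independent $\mathcal N(\mathbf 0,\Sig)$ vectors, with right-hand side
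\begin{equation}\label{eq:uniform}
\|\Sig\|^{1/2}\rho(q),\qquad\rho(q)=1+\sqrt q+\sqrt{2h(q)+4\log n}\le5\sqrt{h(q)}.
\end{equation}
Apply this to the $\ty_i$ and to the $\vb_i$, $i\in\X_k$, and use \eqref{eq:norms}. For every $\T\subseteq\X_k$ of size $q$, the matrix $\mX_\T$ with columns $\vx_i$, $i\in\T$, satisfies
\begin{equation}\label{eq:rip}
\max_{\|\vc\|=1}\big|\|\mX_\T\vc\|-1\big|\le O(\kappa)+(1+O(\kappa))\,\rho(q)\sqrt{\frac{v_{kk}}{1+\sigma^2}}.
\end{equation}

Suppose that $h(q)\le d_k/800$, which implies $q\le n/10$. Then all singular values of $\mX_\T$ lie in $[1/2,2]$. Let $\T$ consist of the $q$ nearest true neighbors of $j$, with scores $s_{(1)}\ge\dots\ge s_{(q)}$. It follows that $F_j(q)$ is within a factor $4$ of
\begin{equation}\label{eq:energy}
(1+\sigma^2)^2\|\mX_\T^T\vx_j\|^2=v_{kk}\sum_{r\le q}s_{(r)}^2.
\end{equation}
Lemma~\ref{lem:gauss}(b) gives
\begin{equation}\label{eq:order}
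\frac{r-C\log n}{2n}\le\Psi(s_{(r)})\le\frac{2(r+C\log n)}n.
\end{equation}
Together with $s_{(1)}\le3\sqrt{\log n}$, this shows that $s_{(r)}^2$ is within a constant factor of $\log(en/r)$ for $r\le n/10$. Since $h(q)\le\sum_{r\le q}\log(en/r)\le2h(q)$, both bounds follow in this range. The lower bound for larger $q$ follows from monotonicity, since $h(1)\le d_k/800$ and $h(q+1)\le2h(q)$.
\end{proof}

\subsection{Connectivity}

The connectivity lemma of \cite{HAB,HB} concerns noiseless points, and its constant grows exponentially with the dimension. Sharper results are known for nearest neighbor graphs in the plane \cite{BBSW} and for fixed-radius graphs of uniform points on spheres of any dimension \cite{Hu}. As these do not cover our model, we give a direct proof. Part (b) below adapts the descending chain argument of \cite{HM}. Set $q_0=\lceil\log^2n\rceil$.

\begin{lemma}\label{lem:conn}
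Whp, for every $k$:
\begin{enumerate}
\item[(a)] the $q_0$-nearest neighbor graph of $\X_k$ is connected;
\item[(b)] every component of the $1$-nearest neighbor graph of $\X_k$ has $o(n)$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $p$ and $u$ by $\Psi(u)=p=q_0/(10n)$. By Lemma~\ref{lem:gauss}, $M_j(u-\delta)\le q_0$ for all $j$. Hence $i,j\in\X_k$ are adjacent whenever $|Z_{ji}|\ge u$.

Split $\X_k$ into sets $V,V'$ whose sizes differ by at most one. Condition on $(\ty_j)_{j\in V}$, and assume that these satisfy Lemma~\ref{lem:gauss}(c). The vectors $(Z_{ji})_{j\in V}$, $i\in V'$, are then independent and Gaussian, with unit variances and correlations $O(\kappa)$. For any $r\le4$ coordinates, the joint density is $1+O(\kappa\log n)=1+o(1)$ times the standard Gaussian density on $[-10\sqrt{\log n},10\sqrt{\log n}]^r$. The mass outside this cube is $o(p^4)$. So all $r$ coordinates have absolute value at least $u$ with probability $(1+o(1))p^r$, uniformly in the choice of coordinates.

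Partition $V$ into sets $A,B$ of sizes $1\le a\le b$. For a given $i\in V'$, let $Y_A$ be the number of $j\in A$ with $|Z_{ji}|\ge u$, and define $Y_B$ likewise. By the Cauchy--Schwarz inequality and $bp\to\infty$,
\[
\mathrm P[Y_AY_B>0]\ge\frac{(1-o(1))(abp^2)^2}{(ap+a^2p^2)(bp+b^2p^2)}=(1-o(1))\frac{ap}{1+ap}.
\]
The probability that no $i\in V'$ has $Y_AY_B>0$ is thus at most $e^{-aq_0/230}$ if $ap\le9$, and at most $5^{-|V'|}$ otherwise. The sum over all partitions is at most
\[
\sum_{a\ge1}n^ae^{-aq_0/230}+2^{|V|}5^{-|V'|}\to0.
\]
Whp, therefore, $V$ lies in a single component, and this component meets $V'$. Exchanging the roles of $V$ and $V'$ proves (a).

(b) Let $t=\lceil\log^{1/2}n\rceil$ and $W=\log^{1/4}n$. Starting from $j_0\in\X_k$, let $j_r$ be the nearest true neighbor of $j_{r-1}$. Call $j_0$ \emph{deep} if $j_0,\dots,j_t$ are distinct. Put $w_r=n\Psi(|Z_{j_{r-1}j_r}|)$.

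Work on the event of Lemma~\ref{lem:gauss}. Scores within $\X_k$ are symmetric, so they do not decrease along the sequence. By \eqref{eq:shift}, $w_{r'}\le(1+C\log^{-1/2}n)w_r$ for all $r<r'$. Similarly, $w_1\le2\min_in\Psi(|Z_{j_0i}|)$, where $i$ ranges over the true neighbors of $j_0$. Thus $w_1\le W/2$ outside an event of probability $(1-W/(4n))^{n-1}=o(1)$. In that case $w_r\le W$ for all $r$, and $w_{r+1}\le w_r+\zeta$ with $\zeta=C\log^{-1/4}n$. The numbers $w_r-r\zeta$ then form a nonincreasing sequence in $[-t\zeta,W]$.

For a \emph{fixed} sequence of distinct indices, $w_1,\dots,w_t$ are independent and uniform on $[0,n]$, as one sees by revealing the $\ty_{j_r}$ in order. There are at most $n^t$ sequences starting at $j_0$. The expected number with the property just described is therefore at most
\[
(W+t\zeta)^t/t!\le\big(e(W/t+\zeta)\big)^t\to0.
\]
By Markov's inequality, whp only $o(n)$ points are deep.

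By \eqref{eq:order}, every edge of the graph has a score $s$ with $n\Psi(s)\le C\log n$. By Lemma~\ref{lem:gauss}(b), all degrees are then at most $C\log n$. Each component contains exactly one pair of mutual nearest neighbors, and each of its points that is not deep lies within $t$ steps of this pair. A component thus has at most $2(C\log n)^{t+1}=o(n)$ points that are not deep.
\end{proof}

\subsection{Proofs of the main results}

By Lemma~\ref{lem:false}(a), whp $r_j\ge q_0$ for all $j$. For suitable constants, set
\[
\theta_k^-=\frac{c\log n}{d_k},\qquad\theta_k^+=\frac{C\log^3n}{d_k}.
\]
Both tend to zero. Whp, the following statements hold for all $k$ and all $\theta$ simultaneously.
\begin{enumerate}
\item[(P1)] If $\theta\le\theta_k^-$, every point of $\X_k$ selects only its nearest neighbor, which is true.
\item[(P2)] If $\theta\ge\theta_k^+$, then $\X_k$ induces a connected subgraph of $G(\theta)$.
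\item[(P3)] If $\theta\le c(1\wedge n^{1-2\nu_k}/d_k)$, the points of $\X_k$ select only true neighbors. This range includes all $\theta\le\theta_k^+$.
\item[(P4)] If $j\in\X_k$ and $1\wedge\theta\ge Ch(r_j)/d_k$, then $j$ selects its first false neighbor.
\end{enumerate}
Indeed, Lemma~\ref{lem:residual} gives $F_j(1)\ge\theta$ in (P1). In (P2) it gives $F_j(q_0)<\theta$, so Lemma~\ref{lem:conn}(a) applies. In (P3), together with Lemma~\ref{lem:false}(a), it gives $F_j(r_j)\ge\theta$. In (P4) it gives $F_j(r_j)<\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The original algorithm gives positive weights to the $q_0$ nearest neighbors of each point. Since $r_j\ge q_0$, Lemma~\ref{lem:conn}(a) shows that the components of its graph are the $\X_k$.

(ii) Let $k$ attain the maximum in $\Lambda$, and choose $\ell\ne k$ with $\nu_{k\ell}=\nu_k$. Fix $\varepsilon\in(0,1/10)$ such that $(1-\varepsilon)\Lambda\ge1$ for large $n$. Then $2\nu_k\log n\ge\log d_{\min}$, so Lemma~\ref{lem:false}(b) applies with $\mathcal B=\{\X_\ell\}$. It provides $j\in\X_k$ with
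\[
\frac{h(r_j)}{d_k}\le\frac{Cn^{1-2(1-\varepsilon)\nu_k}}{d_k}\le\frac C{d_{\min}}.
\]
By (P4), $G(\theta)$ has a false connection for every $\theta\ge C/d_{\min}$. By (P1) and Lemma~\ref{lem:conn}(b), the points of a subspace of smallest dimension induce a disconnected subgraph for every $\theta\le c\log n/d_{\min}$. For large $n$, these two ranges cover all $\theta$.

(iii) Choose $\tau$ such that $\theta=\max_k\theta_k^+=C\log^3n/d_{\min}$. Then $\theta\to0$ and, for every $k$,
\[
\frac{n^{1-2\nu_k}}{d_k}\ge\frac{(nd_{\min}/d_k)^{1-\Lambda}}{d_{\min}}\ge\frac{d_{\min}^{1-\Lambda}}{d_{\min}}\gg\theta.
\]
Now apply (P2) and (P3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Label the subspaces so that $d_1=d_{\max}$. The affinity condition gives
\begin{equation}\label{eq:nu}
\nu_k\le\nu+\log^{-2}n\quad\text{for all }k,\qquad\nu_{1\ell}\ge\nu\quad\text{for all }\ell\ne1.
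\end{equation}
Since $\lambda_1=2\nu\le2\bar\nu$, we have $1\notin K$. Let $\theta_a=\max_{\ell\notin K}\theta_\ell^+$. The computation in Theorem~\ref{thm:main}(iii) gives $\theta_a\ll n^{1-2\nu}/d_1$. By \eqref{eq:nu} and (P3), there are no false connections for $\theta\le\theta_a$. By (P2), each $\X_\ell$ with $\ell\notin K$ is then a component of $G(\theta_a)$. Thus $\min_\tau\mathrm{CE}(\tau)\le|K|/L$ whp.

For the lower bound we may assume $K\ne\emptyset$, which implies $\nu\ge1/\log n$. Let $\theta_b=\min_{\ell\in K}\theta_\ell^-$. For small fixed $\varepsilon\in(0,1/10)$, the computation in Theorem~\ref{thm:main}(ii) gives
\begin{equation}\label{eq:ab}
\theta_a\ll n^{1-2(1-\varepsilon)\nu}/d_1\ll\theta_b\ll1.
\end{equation}
We distinguish three ranges of $\theta$.

\emph{Case 1: $\theta\le\theta_a$.} There are no false connections. By (P1) and Lemma~\ref{lem:conn}(b), each $\X_\ell$ with $\ell\in K$ splits into components of size $o(n)$. The error is at least $|K|/L-o(1)$.

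\emph{Case 2: $\theta_a\le\theta\le\theta_b$.} By (P2), at most $L-|K|$ components meet $\bigcup_{\ell\notin K}\X_\ell$. All other components have size $o(n)$, by (P1) and Lemma~\ref{lem:conn}(b). A component accounts for at most $n$ correctly classified points, so the error is again at least $|K|/L-o(1)$.

\emph{Case 3: $\theta\ge\theta_b$.} The set $\X_1$ is connected by (P2). We show that every component not containing it has fewer than $n/\log n$ points. The error is then at least $1-1/L-o(1)\ge|K|/L-o(1)$.

For $\ell\ne1$, let $G_\ell(\theta)$ be the graph obtained by running Steps 1 and 2 on $\X_\ell$ alone. These graphs increase with $\theta$, so any two of their components are nested or disjoint. Among all components of size at least $n/\log n$, taken over all $\theta$, let $\mathcal B_\ell$ be the family of those that are minimal under inclusion. Its members are disjoint, so there are at most $\log n$ of them. The family is determined by $\X_\ell$.

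Apply Lemma~\ref{lem:false}(b) with $k=1$. For each $B\in\mathcal B_\ell$ we obtain $j\in\X_1$ and $i\in B$ with $s_{ji}^2\ge3.8\,\nu\log n$ and $h(r_j)\le Cn^{1-2(1-\varepsilon)\nu}$. By \eqref{eq:ab} and (P4), $j$ selects its first false neighbor for all $\theta\ge\theta_b$.

This neighbor is $i$. Indeed, \eqref{eq:nu} gives $\nu_1=(1+o(1))\nu$. By Lemma~\ref{lem:gauss}(a), every false neighbor $i'$ with $s_{ji'}\ge s_{ji}$, including $i$ itself, therefore has $Z_{ji'}^2\ge3.5\log n$. The probability that some $j$ has two such indices is at most $N^3n^{-3.5}\to0$. Hence every $B\in\mathcal B_\ell$ is adjacent to $\X_1$.

Now let $H$ be a component of $G(\theta)$ disjoint from $\X_1$. By (P3), $G_\ell(\theta)$ is the subgraph of $G(\theta)$ induced by $\X_\ell$ whenever $\theta\le\theta_\ell^+$. In particular, $G_\ell(\theta_\ell^+)$ is connected and $\mathcal B_\ell\ne\emptyset$. If $\theta\ge\theta_\ell^+$, then $\X_\ell$ is connected and adjacent to $\X_1$, so it does not meet $H$. Consequently, $H$ meets only sets $\X_\ell$ with $\theta<\theta_\ell^+$, whose points select only true neighbors. It follows that $H$ is a component of a single $G_\ell(\theta)$. As $H$ contains no member of $\mathcal B_\ell$, we conclude that $|H|<n/\log n$.
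\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
We have $\eta=(1-o(1))\sigma^2(2+\sigma^2)$ and $\eta\le0.96$, so \eqref{eq:A} holds. For $\ell\ge2$, the numerator of $\lambda_\ell$ is at least $(8-o(1))\log\log n$, and the denominator is $(4+o(1))\log\log n$. Apply Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:error} with $K=\{2,\dots,L\}$.

If $\sigma=0$, orthogonality places all true neighbors before all false ones. With $\tau=0$, almost surely each point of $\X_k$ selects exactly $d_k\ge q_0$ neighbors, all with nonzero coefficients. The proofs of Lemmas~\ref{lem:gauss} and \ref{lem:conn}, restricted to a single $\X_k$, do not use $\sigma>0$. Hence each $\X_k$ is a component whp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i) Since $\theta$ is a positive constant, (P2) applies. It remains to show that $R_j(r_j)\le\tau$ for all $k$ and $j\in\X_k$. Lemma~\ref{lem:false}(a) gives $r_j\ge n^{\beta_k-o(1)}$. If $\beta_k>\mu$, then $r_j\ge m$ and $R_j(r_j)=0$.

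Otherwise, fix $b\in(\alpha_k,\beta_k)$, put $q=\lceil n^b\rceil\le r_j$, and let $\T$ consist of the $q$ nearest true neighbors of $j$. By \eqref{eq:order}, $s_{(q)}^2\ge(2-o(1))\log(en/q)$. Also, $\rho(q)^2=(2+o(1))h(q)$ and $v_{kk}h(q)\to\infty$. The identity \eqref{eq:energy} and the bound \eqref{eq:rip} now give
\[
1-R_j(q)^2\ge\frac{\|\mX_\T^T\vx_j\|^2}{\|\mX_\T\|^2}
\ge\frac{(2-o(1))\,v_{kk}h(q)/(1+\sigma^2)^2}{(2+o(1))\,v_{kk}h(q)/(1+\sigma^2)}=1-\tau_0^2-o(1).
\]
Hence $R_j(r_j)\le\tau_0+o(1)<\tau$.

(ii) For every small fixed $\varepsilon>0$, whp some $j\in\X_k$ has $h(r_j)\le n^{\beta_k+\varepsilon}$. This follows from Lemma~\ref{lem:false}(b) if $\beta_k<1$, and from $h(r_j)\le n$ if $\beta_k=1$. It suffices to show that $R_j(r_j)>\tau$.

If $\beta_k<\alpha_k$, choose $\varepsilon$ so that $h(r_j)\ll d_k$. Lemma~\ref{lem:residual} then gives $R_j(r_j)\to1$.

In the remaining case, $\alpha_k\le\beta_k<\mu$ and $\tau<\tau_0$. For small $\varepsilon$ we have $d_k\ll m$ and $h(r_j+1)\ll m$. The projections of the $\vy_i$, $i\in\X_k$, onto $S_k^\perp$ are independent Gaussian vectors. Their covariance has trace $\sigma^2(1-d_k/m)$ and norm $\sigma^2/m$. By \eqref{eq:uniform}, whp every matrix formed from $r_j+1$ of these projections has smallest singular value at least $\sigma-o(1)$. The distance from $\vy_j$ to the span of any $r_j$ other points of $\X_k$ is therefore at least $\sigma-o(1)$. Dividing by $\|\vy_j\|$ gives $R_j(r_j)\ge\tau_0-o(1)>\tau$.
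\end{proof}

\end{document}
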